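\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\title{The Feature Selection Bias of Multi-stage Convex Relaxation\\ with General Concave Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\supp}{{\mathrm{supp}}}
\newcommand{\soft}{{\mathrm{soft}}}
\newcommand{\clip}{{\mathrm{clip}}}
\newcommand{\R}{{\mathbb R}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\begin{document}
\maketitle

\begin{abstract}
Under the restricted isometry property (RIP), multi-stage convex relaxation with the capped-$L_1$ regularizer recovers the support of a $k$-sparse vector whose nonzero coefficients are of the order of the noise level. We determine which other concave regularizers do so, when the dimension is polynomial in $k$. Three inequalities on the derivative of the regularizer are sufficient. A single design shows that, up to constants, they are also necessary, for every tuning and every number of stages. In particular, reweighted $L_1$ regression with the logarithmic regularizer needs coefficients $k^{1/2}$ times the noise level, or $k^{1/4}$ times if its output is thresholded. No regularizer with a log-convex derivative does better than a factor $\ln k/\ln\ln k$. All of these orders are attained.
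\end{abstract}

\section{Introduction}

Suppose that a response vector is generated by the linear model
\[
\by = X\bar{\bw}+\epsilon ,
\]
where $X$ is an $n\times p$ design matrix with columns $X_j$, and the noise $\epsilon$ has independent components of scale $\sigma$. The support $\bar F=\supp(\bar\bw)$ has at most $k$ elements, and the task is to find it. We call the features in $\bar F$ {\em true} and the others {\em null}.

In general, the nonzero coefficients must be at least of the order of the noise level $\sigma\sqrt{\ln p/n}$. Under RIP, thresholded Lasso needs them to be $\sqrt k$ times larger, and this factor is known as its {\em bias} \cite{CHZhang10}. T.~Zhang \cite{Zhang11} proved that $O(\ln k)$ stages of reweighted Lasso remove the bias when the weights come from the capped-$L_1$ regularizer. He remarked that the proof extends to regularizers that become flat at the noise level, such as SCAD \cite{FanLi01} and MC+ \cite{CHZhang10}, and that some other regularizers remove only part of the bias.

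Many regularizers in common use never become flat. Examples are the logarithmic regularizer of \cite{CWB08}, the smoothed bridge regularizer \cite{FoucartLai09}, transformed $L_1$ \cite{LvFan09}, and the exponential regularizer \cite{BM98}. Each has a shape parameter, and all but the bridge converge to $L_0$ after rescaling as this parameter goes to zero. One might therefore expect that careful tuning and enough stages would make them unbiased too.

Earlier theory does not decide this question. Error bounds for multi-stage procedures with general regularizers are given in \cite{Zhang10,HuangZhang12}. The strong oracle results of \cite{FXZ14,FLSZ18}, and the support recovery result without incoherence of \cite{LohWainwright17}, assume a flat tail. Sufficient conditions for a local or global minimizer to have the correct support appear in \cite{LvFan09,ZhangZhang12}, but the reweighting procedure need not reach that minimizer. On the negative side, limitations of Lasso and of the two-stage adaptive Lasso are known \cite{ZhaoYu06,Zou06,GBZ11}, and these are what additional stages are meant to overcome. The recent lower bound of \cite{CLTZ26} applies to all procedures, but lets an adversary choose the noise after seeing the design.

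The purpose of this paper is to show how far the theorem of \cite{Zhang11} can be extended. We give sufficient conditions on the regularizer, and construct an example in which they are necessary up to constants. This determines the order of the bias for each regularizer above, and none of them is unbiased.

\section{Multi-Stage Convex Relaxation with General Concave Regularization}

To simplify the formulas, we replace $X$ by $X/\sqrt n$, $\by$ by $\by/\sigma$, and $\bw$ by $\sqrt n\,\bw/\sigma$. The noise then has scale one, and the noise level for the coefficients is $\sqrt{\ln p}$.

Consider the objective $\frac12\|X\bw-\by\|_2^2+\sum_j g(|\bw_j|)$, where $g$ is concave and nondecreasing. Its multi-stage relaxation \cite{Zhang10}, also called local linear approximation \cite{ZouLi08}, is shown in Figure~\ref{fig:alg}. It depends on $g$ only through the derivative $\psi=g'$. We allow any nonincreasing function $\psi:[0,\infty)\to[0,\infty)$, and all tuning parameters are included in $\psi$. The capped-$L_1$ procedure of \cite{Zhang11} is $\psi(u)=\lambda I(u\le\theta)$, with $\lambda$ halved because of the factor $\frac12$ in our loss.

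\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
Start from $\hat\bw^{(0)}=0$. For $\ell=1,2,\ldots$
\begin{itemize}
\item Set the weights $\lambda_j=\psi(|\hat\bw^{(\ell-1)}_j|)$ for $j=1,\ldots,p$.
\item Take any
\begin{equation}
\hat\bw^{(\ell)}\in\arg\min_{\bw\in\R^p}\Big[\frac12\|X\bw-\by\|_2^2+\sum_{j=1}^p\lambda_j|\bw_j|\Big].\label{eq:stage}
\end{equation}
\end{itemize}
\end{minipage}}
\caption{Multi-stage Convex Relaxation with Weight Function $\psi$}
\label{fig:alg}
\end{figure}

We say that stage $\ell$ is {\em exact} if $\supp(\hat\bw^{(\ell)})=\bar F$. We say that it {\em separates} if
\[
\min_{j\in\bar F}|\hat\bw^{(\ell)}_j|>\max_{j\notin\bar F}|\hat\bw^{(\ell)}_j| ,
\]
that is, if thresholding it at some level gives $\bar F$. An exact stage separates.

Two numbers attached to $\psi$ appear throughout:
\[
\lambda=\psi(0),\qquad \tau=\inf_{u\ge0}\,[u+\psi(u)]\le\lambda .
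\]
For an orthonormal design, $\lambda$ is the correlation that a feature needs in order to enter the model, and $\tau$ is the smallest correlation with which it can stay there. Capped-$L_1$ has $\tau=\min(\lambda,\theta)$.

\section{Theoretical Analysis}

The noise condition is that of \cite{Zhang11}.

\begin{assumption}\label{as:noise}
The $\epsilon_i$ are independent, and $\mathbf E\,e^{t\epsilon_i}\le e^{t^2/2}$ for all $i$ and all real $t$.
\end{assumption}

\begin{definition}
The design $X$ satisfies RIP if $\frac23\|\bw\|_2^2\le\|X\bw\|_2^2\le\frac43\|\bw\|_2^2$ whenever $\|\bw\|_0\le8k$.
\end{definition}

Let $b$ be a lower bound on the nonzero $|\bar\bw_j|$. Under RIP, Theorem~1 of \cite{Zhang11} shows that capped-$L_1$ is exact after $O(\ln k)$ stages when $\sqrt{\ln p}\lesssim\lambda\lesssim\theta\lesssim b$. We first extend this to an arbitrary $\psi$. We have not tried to optimize constants.

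\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:noise} and RIP hold, and let $\nu_p=\sqrt{3\ln(2p/\eta)}$. Suppose that $\min_{j\in\bar F}|\bar\bw_j|\ge b$, and
\[
\lambda\le b/1000,\qquad \tau\ge1000\,\nu_p .
\]
With probability at least $1-\eta$, the following hold for all $\ell\ge6+\ln k$.
\begin{itemize}
\item[(a)] If $\sqrt k\,\psi(b/2)\le\tau/1000$, then stage $\ell$ is exact.
\item[(b)] If $\sqrt k\,\psi(b/2)\le b/1000$, then $\bar F=\{j:|\hat\bw^{(\ell)}_j|>b/2\}$.
\end{itemize}
\end{theorem}

The contraction argument behind this result follows \cite{Zhang10,Zhang11}. Those analyses keep $\tau$ comparable to $\lambda$, whereas here $\lambda/\tau$ may be arbitrarily large. This freedom is needed to match the following converse, which is our main result.

\begin{theorem}\label{thm:lower}
Fix $\xi\in(0,1/2)$, and let $\nu=\sqrt{2\ln k}$. For every large $k$ there are a $2k\times2k$ matrix $X$ with all singular values in $[0.9,1.1]$, and a vector $\mathbf u\in\{0,1,5\}^{2k}$ with $k$ nonzero entries, with the following property. Let $\bar\bw=b\mathbf u$ and $\epsilon\sim N(0,I)$. With probability tending to one as $k\to\infty$, statements (a) and (b) hold simultaneously for all $b>0$, all $\psi$ and all $\ell$.
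\begin{itemize}
\item[(a)] If stage $\ell$ is exact, then
\[
\lambda<2b,\qquad \tau\ge0.45\,\nu,\qquad \sqrt k\,\psi(6b)\le400\,\tau .
\]
\item[(b)] If stage $\ell$ separates, then
\[
\lambda<2b,\qquad b>1.5\,\nu,\qquad \sqrt k\,\psi(6b)\le400\,b .
\]
If in addition $\lambda\ge2\nu$ and $b\le k^{1/2-\xi}$, then $\tau\ge\frac13\sqrt{\xi\ln k}$.
\end{itemize}
Moreover, the proviso $\lambda\ge2\nu$ can be removed by adding null features.
\begin{itemize}
\item[(c)] For every $p\ge k^{12}$, the example extends to a $p\times p$ design satisfying RIP, with noise satisfying Assumption~\ref{as:noise}. With probability tending to one, (a) and (b) still hold, and separation with $b\le k$ implies $\lambda\ge2\nu$.
\end{itemize}
\end{theorem}

Neither the design nor the event in Theorem~\ref{thm:lower} depends on $\psi$ or $\ell$. The regularizer, its parameters, the stopping stage and the final threshold may therefore be chosen by cross-validation, or even with knowledge of $\bar F$.

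When $\ln p\asymp\ln k$, the two theorems show that exact recovery under RIP is equivalent, up to constants inside and outside $\psi$, to
\begin{equation}
\lambda\lesssim b,\qquad \tau\gtrsim\sqrt{\ln p},\qquad \sqrt k\,\psi(b)\lesssim\tau. \label{eq:three}
\end{equation}
The first condition lets true features enter. The second prevents noise from keeping a null feature in the model. The third prevents the remaining shrinkage of the true features from keeping it there.

The corresponding condition of \cite{LvFan09} for the {\em existence} of a local minimizer with the correct support has, under RIP, the form $\sqrt k\,\psi(b)\lesssim\lambda$. It can be met by making $\psi$ fall very steeply near zero. This makes $\tau$ small, and Theorem~\ref{thm:lower} shows that the procedure then never reaches such a minimizer.

Thresholding only replaces $\tau$ by $b$ in the last condition of (\ref{eq:three}), as long as $b\le k^{1/2-\xi}$. It may be surprising that the second condition survives, since the null features kept by noise have small coefficients. The reason is that they were selected for the sign of their noise. Their errors therefore add up, and can give one further null feature a coefficient of order nearly $\sqrt k$.

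The next two results show that the obstruction to exact recovery is robust. They give up a factor of order $\sqrt{\ln p}$ in $b$. The first allows the regularizer to be changed at every stage, as in the multi-step adaptive Lasso \cite{BM08}.

\begin{theorem}\label{thm:retune}
Take the example of Theorem~\ref{thm:lower}(a), with $k$ large and $b\ge2\nu$. Let stage $1$ be a Lasso with any parameter. Let each stage $\ell\ge2$ use a nonincreasing function $\psi_\ell:[0,\infty)\to[0,\infty]$ such that
\[
\psi_\ell(0.1)\le(\sqrt k/100)\,\psi_\ell(6b).
\]
With probability at least $0.45$, no stage is exact for any such choice, even one that depends on the data.
\end{theorem}

The second shows that the design need not be specially constructed.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that the following holds for large $k$. Let $p\ge k^2$, $n\ge Ck\ln p$ and $\kappa=k\sqrt{\ln p/n}\ge8$. Let $X$ have independent $N(0,1/n)$ entries, and let $\epsilon\sim N(0,I)$ be independent of $X$. Fix $\psi$ and $b$ with
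\[
C\sqrt{\ln p}\le\lambda\le b/20,\qquad \psi(0.1)\le(\kappa/16)\,\psi(2b).
\]
There is a set $\bar F$ of size $k$, depending only on $X$, such that for $\bar\bw=b\mathbf 1_{\bar F}$, with probability at least $0.45$, none of the first $p$ stages is exact.
\end{theorem}

At the usual sample size $n\asymp k\ln p$, we have $\kappa\asymp\sqrt k$.

\section{Examples}

Let $\Psi$ be a family of weight functions. Consider the values of $b$ for which some $\psi\in\Psi$ and some stage succeed with probability at least $1/2$ on every instance. Here an instance has an RIP design with $p$ columns, noise satisfying Assumption~\ref{as:noise}, and a $k$-sparse target with nonzero entries at least $b$ in magnitude. The {\em bias} of $\Psi$ is the infimum of $b/\sqrt{\ln p}$ over these values. There are two versions, according to whether success means exactness or separation.

\begin{corollary}\label{cor}
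Fix $A\ge12$, and let $k\to\infty$ with $k^{12}\le p\le k^A$.
\begin{itemize}
\item[(a)] For fixed $\gamma>0$, the family $\{\lambda(1+u/\theta)^{-\gamma}:\lambda,\theta>0\}$ has bias $\Theta(k^{1/(2\gamma)})$ for exactness and $\Theta(k^{1/(2+2\gamma)})$ for separation.
\item[(b)] The family of all log-convex $\psi$ has bias $\Theta(\ln k/\ln\ln k)$ in both senses, and the functions $\lambda e^{-u/\theta}$ attain this order.
\item[(c)] The first and last rows of Table~\ref{tab} hold as well.
\end{itemize}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Regularizer & $\psi(u)$ & Exact & After thresholding\\ \hline
$L_1$ & $\lambda$ & $\infty$ & $k^{1/2}$\\ \hline
Smoothed bridge, $0<q<1$ & $\lambda(1+u/\theta)^{q-1}$ & $k^{1/(2-2q)}$ & $k^{1/(4-2q)}$\\ \hline
Logarithmic & $\lambda(1+u/\theta)^{-1}$ & $k^{1/2}$ & $k^{1/4}$\\ \hline
Transformed $L_1$ & $\lambda(1+u/\theta)^{-2}$ & $k^{1/4}$ & $k^{1/6}$\\ \hline
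Exponential & $\lambda e^{-u/\theta}$ & $\ln k/\ln\ln k$ & $\ln k/\ln\ln k$\\ \hline
Capped-$L_1$, MC+, SCAD & zero for large $u$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Order of the Bias with the Best Tuning and Any Number of Stages}
\label{tab}
\end{table}

Thus arbitrarily many stages of logarithmic reweighting have the same worst-case bias as one thresholded Lasso. Since nonzero completely monotone functions are log-convex, part (b) covers every regularizer that is a Bernstein function with finite slope at zero. For capped-$L_1$ itself, (\ref{eq:three}) says that $\lambda$ and $\theta$ must each lie between the noise level and $b$, up to constants. The further restriction $\theta\gtrsim\lambda$ of \cite{Zhang11} is not needed.

\section{Proofs}

As in \cite{Zhang11}, the upper bound compares each stage with least squares on $\bar F$. The additional step is to count the features that enter while the error is still large compared with $\tau\sqrt k$. The lower bounds use one null feature correlated with many true ones, which is the standard way to violate the irrepresentable condition \cite{ZhaoYu06,Zou06,GBZ11}. What has to be shown here is that the error persists at every later stage.

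\subsection{Auxiliary lemmas}

Write $\soft(x,t)=\mathrm{sgn}(x)(|x|-t)_+$ and $\clip(x,t)=x-\soft(x,t)$. We use
\begin{equation}
\psi(u)\ge\tau-u\quad(u\ge0),\qquad \psi(u)\le\tau\quad(u>\tau). \label{eq:tau}
\end{equation}
The first inequality is the definition of $\tau$. For the second, given $s>0$ choose $v$ with $v+\psi(v)<\min(u,\tau+s)$. Then $v<u$, so $\psi(u)\le\psi(v)<\tau+s$.

Let $\tilde\bw$ be the least squares solution supported on $\bar F$, and let $\hat\epsilon=X^\top(\by-X\tilde\bw)$, so that $\hat\epsilon_{\bar F}=0$. The first lemma is a special case of Lemma~3 of \cite{Zhang11}.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:noise} and RIP, with probability at least $1-\eta$ we have $\|\hat\epsilon\|_\infty\le\nu_p$ and $\|\tilde\bw-\bar\bw\|_\infty\le\nu_p$.
\end{lemma}
\begin{proof}
Each $\hat\epsilon_j$ with $j\notin\bar F$, and each $\tilde\bw_j-\bar\bw_j$ with $j\in\bar F$, is a linear form in $\epsilon$ with squared norm at most $3/2$. Its magnitude exceeds $\nu_p$ with probability at most $2e^{-\nu_p^2/3}=\eta/p$.
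\end{proof}

\begin{lemma}\label{lem:step}
Let $\hat\bw$ solve (\ref{eq:stage}) with weights $\lambda_j\ge0$, and let $\Delta=\hat\bw-\tilde\bw$. Put $a_j=\lambda_j$ for $j\in\bar F$, $a_j=(|\hat\epsilon_j|-\lambda_j)_+$ for $j\notin\bar F$, and $B=\|a\|_2$. Suppose that $S\supset\bar F$ and $L>0$ satisfy
\[
|S|\le6k,\qquad \min_{j\notin S}\lambda_j\ge L\ge20\|\hat\epsilon\|_\infty,\qquad B\le1.4L\sqrt k .
\]
Then under RIP, $\|X\Delta\|_2\le\sqrt3B$ and $\|\Delta\|_2\le10B$. If $B\le L\sqrt k$, then also $|\supp(\hat\bw)\setminus S|\le4.5B^2/L^2$.
\end{lemma}
\begin{proof}
We use the block decomposition of \cite{Candes08}. Split $S^c$ into sets $J_1,J_2,\ldots$ of size $k$ (the last may be smaller), in decreasing order of $|\Delta_j|$. Let $T=S\cup J_1$ and $R=\|\Delta_{S^c}\|_1$. Then $\sum_{i\ge2}\|\Delta_{J_i}\|_2\le R/\sqrt k$. For $i\ge2$, RIP gives $|\langle X\Delta_T,X\Delta_{J_i}\rangle|\le\frac13\|\Delta_T\|_2\|\Delta_{J_i}\|_2$. Hence
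\[
\tfrac23\|\Delta_T\|_2^2\le\|X\Delta_T\|_2^2\le\|\Delta_T\|_2\Big(\sqrt{4/3}\,\|X\Delta\|_2+\frac{R}{3\sqrt k}\Big),
\]
and so
\begin{equation}
\|\Delta_S\|_2\le\sqrt3\|X\Delta\|_2+\frac{R}{2\sqrt k},\qquad
\|\Delta\|_2\le\sqrt3\|X\Delta\|_2+\frac{3R}{2\sqrt k}. \label{eq:rip}
\end{equation}
The optimality condition is $\hat\epsilon_j-X_j^\top X\Delta\in\lambda_j\partial|\hat\bw_j|$. Multiply by $\Delta_j$ and sum, noting that $\Delta_j=\hat\bw_j$ outside $\bar F$. This gives
\[
\|X\Delta\|_2^2+0.95LR\le B\|\Delta_S\|_2\le\sqrt3B\|X\Delta\|_2+0.7LR .
\]
It follows that $\|X\Delta\|_2\le\sqrt3B$ and $LR/4\le3B^2/4$. Thus $R\le4.2B\sqrt k$, and (\ref{eq:rip}) gives $\|\Delta\|_2\le9.3B$.

Each $j\in\supp(\hat\bw)\setminus S$ has $|X_j^\top X\Delta|\ge0.95L$. For any $N\le8k$ such indices, RIP gives $N(0.95L)^2\le\frac43\|X\Delta\|_2^2\le4B^2$, so $N\le4.5B^2/L^2$. If $B\le L\sqrt k$, this excludes $N=8k$, and the bound applies to the set of all such indices.
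\end{proof}

We now define the design of Theorem~\ref{thm:lower}. A {\em star} with coupling $\alpha$ consists of a null feature $c$, its center, and a set of true features, its leaves. Each leaf $j$ has $X_j=\be_j$ and $\mathbf u_j=5$. The center has
\[
X_c=\be_c+\alpha\sum_{j\text{ leaf}}\be_j .
\]
Let $K=\lfloor k/4\rfloor$, $M=\lfloor k/1600\rfloor$ and $\zeta=1/(20\sqrt M)$. The design has three blocks on disjoint coordinates.
\begin{itemize}
\item Block I is one star with $K$ leaves and $\alpha=1/(20\sqrt K)$.
\item Block II consists of $M$ disjoint stars, each with $400$ leaves and $\alpha=1/400$.
\item Block III is a copy of Block II with one more null feature $h$, the {\em hub}. Here $X_h=\be_h$, and $\zeta\be_h$ is added to the column of every center.
\end{itemize}
All other features are {\em isolated}, with $X_j=\be_j$. We set $\mathbf u_j=1$ on enough of them to have $k$ true features in total, and $\mathbf u_j=0$ on the rest. There are at least $k/4$ isolated features of each kind.

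The stars contribute operator norm $1/20$ to $X-I$, and the hub row contributes at most another $1/20$. So the singular values of $X$ lie in $[0.9,1.1]$. Every true feature has $X_j=\be_j$, so $\by=\bar\bw+\epsilon$. Problem (\ref{eq:stage}) splits over the blocks and has a unique solution.

\begin{lemma}\label{lem:star}
Let $\hat\bw$ solve (\ref{eq:stage}) on this design with weights in $[0,\infty]$, and let $\br=\by-X\hat\bw$. Then
\begin{equation}
\hat\bw_h=\soft\Big(\epsilon_h-\zeta\sum_{c\text{ in III}}\hat\bw_c,\ \lambda_h\Big),\qquad |\br_h|\le\lambda_h. \label{eq:hub}
\end{equation}
For a given star, let $z=\zeta\br_h$ in Block III and $z=0$ otherwise, and put
\[
H(t)=\epsilon_c+z+\alpha\sum_{j\text{ leaf}}\clip(\by_j-\alpha t,\lambda_j).
\]
Its leaves satisfy $\hat\bw_j=\soft(\by_j-\alpha\hat\bw_c,\lambda_j)$, and $\hat\bw_c$ is the unique fixed point of the nonincreasing map $t\mapsto\soft(H(t),\lambda_c)$. If $\|\epsilon\|_\infty\le0.75b$ and all weights are at most $2b$, then the leaves satisfy $|\hat\bw_j|\le6b$, and
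\begin{equation}
\hat\bw_c=\soft\Big(\epsilon_c+z+\alpha\sum_{j\text{ leaf}}\lambda_j,\ \lambda_c\Big). \label{eq:center}
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition for a leaf or the hub is $\br_j\in\lambda_j\partial|\hat\bw_j|$. This gives (\ref{eq:hub}), the formula for the leaves, and $\br_j=\clip(\by_j-\alpha\hat\bw_c,\lambda_j)$ at each leaf. The condition for the center is then $H(\hat\bw_c)-\hat\bw_c\in\lambda_c\partial|\hat\bw_c|$, which is the fixed point equation.

Let $t$ be the right side of (\ref{eq:center}). In every star, $\alpha\le1/20$, and $\alpha^2$ times the number of leaves is $1/400$. Also $|z|\le b/10$. Therefore $\alpha|t|\le b/4$, and $\by_j-\alpha t\in[4b,6b]$ at each leaf. Each clipped term in $H(t)$ then equals $\lambda_j$, so $t$ is the fixed point.
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that $\|\epsilon\|_\infty\le0.75b$ and $\lambda\le2b$. Consider a star in Block II or III with $|z|\le\bar z$ at every stage. If $\epsilon_c-\bar z>2\tau$, then $\hat\bw_c^{(\ell)}\ge\epsilon_c-\bar z-\tau>\tau$ for all $\ell\ge1$.
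\end{lemma}
\begin{proof}
At stage $1$ we have $\alpha\sum_j\lambda_j=\lambda=\lambda_c$, so (\ref{eq:center}) gives $\hat\bw_c^{(1)}\ge\epsilon_c-\bar z$. If $\hat\bw_c^{(\ell)}>\tau$, then by (\ref{eq:tau}) the next weight of $c$ is at most $\tau$. Now (\ref{eq:center}) gives the claim at stage $\ell+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We work on the event of Lemma~\ref{lem:noise}. Let $\Delta^{(\ell)}$ and $B_\ell$ be the quantities of Lemma~\ref{lem:step} at stage $\ell$, and write $\psi_b=\psi(b/2)$. Since $\lambda\ge\nu_p$, we have $B_1\le\lambda\sqrt k$.

Consider the vector $a$ at stage $\ell+1$. If $j\in\bar F$ and $|\Delta_j^{(\ell)}|\le b/4$, then $|\hat\bw_j^{(\ell)}|\ge b/2$, so $a_j\le\psi_b$. For the other $j\in\bar F$, we have $a_j\le\lambda\le|\Delta_j^{(\ell)}|/250$. If $j\notin\bar F$ and $a_j>0$, then (\ref{eq:tau}) gives $|\Delta_j^{(\ell)}|\ge\tau-\nu_p$, so $a_j\le\nu_p\le|\Delta_j^{(\ell)}|/250$. Hence, whenever Lemma~\ref{lem:step} applies at stage $\ell$,
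\begin{equation}
B_{\ell+1}\le\sqrt k\,\psi_b+\|\Delta^{(\ell)}\|_2/250\le\sqrt k\,\psi_b+B_\ell/25. \label{eq:rec}
\end{equation}

We show that the lemma applies at every stage. Let $\mu=\max(\psi_b,\tau/25)$. Then $\mu\ge20\nu_p$, and
\begin{equation}
\psi(u)\ge\mu\qquad\text{for }u\le24\mu. \label{eq:mu}
\end{equation}
Indeed, (\ref{eq:mu}) follows from (\ref{eq:tau}) if $\mu=\tau/25$, and from $24\psi_b\le24\lambda\le b/2$ otherwise. Let $\ell_*\le\infty$ be the first stage with $B_\ell\le5\mu\sqrt k$.

For $\ell\le\ell_*$, take $L=\lambda$, and let $S$ be the union of $\bar F$ and all earlier supports. We claim that
\[
B_\ell\le4^{1-\ell}\lambda\sqrt k,\qquad |S|\le k+4.5k\sum_{i=1}^{\ell-1}16^{1-i}\le5.8k .
\]
This holds for $\ell=1$. If it holds at $\ell<\ell_*$, then Lemma~\ref{lem:step} applies, and at most $4.5k\cdot16^{1-\ell}$ features join $S$. Also (\ref{eq:rec}) gives $B_{\ell+1}\le B_\ell/5+B_\ell/25\le B_\ell/4$. This proves the claim.

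Now suppose that the lemma applies at a stage $\ell$ with $B_\ell\le5\mu\sqrt k$. Then $\|\Delta^{(\ell)}\|_2\le50\mu\sqrt k$, so $S=\bar F\cup\{j:|\Delta_j^{(\ell)}|>24\mu\}$ has at most $6k$ elements. By (\ref{eq:mu}), the next weights outside $S$ are at least $\mu$. By (\ref{eq:rec}), $B_{\ell+1}\le1.2\mu\sqrt k$. So the lemma applies at stage $\ell+1$ with $L=\mu$, and the induction continues.

Iterating (\ref{eq:rec}) yields
\[
\|\Delta^{(\ell)}\|_2\le11\sqrt k\,\psi_b+10\cdot25^{1-\ell}\lambda\sqrt k .
\]
Let $\ell_0=1+\lceil\log_{25}\sqrt k\rceil$. Under the condition of (b), $\|\Delta^{(\ell)}\|_2\le0.021b$ for $\ell\ge\ell_0$. Thus $\|\hat\bw^{(\ell)}-\bar\bw\|_\infty<b/2$, which proves (b).

The condition of (a) implies that of (b). At stage $\ell_0+1$ we therefore have $a_j\le\psi_b$ on $\bar F$. Since $a$ vanishes outside $S$, this gives $B_{\ell_0+1}\le\sqrt k\,\psi_b+\sqrt{6k}\,\nu_p$. By (\ref{eq:rec}), $B_\ell\le\tau/500$ for all $\ell\ge2\ell_0+1$. For $\ell\ge2\ell_0+2$ and $j\notin\bar F$, it follows that
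\[
|\hat\epsilon_j-X_j^\top X\Delta^{(\ell)}|\le\nu_p+2B_\ell<0.98\tau\le\tau-\|\Delta^{(\ell-1)}\|_2\le\lambda_j .
\]
Hence $\hat\bw_j^{(\ell)}=0$. Since $2\ell_0+2\le6+\ln k$, this proves (a).

\subsection{Proof of Theorem~\ref{thm:lower}}

For fixed $s>0$, a standard normal variable exceeds $s\nu$ with probability $k^{-s^2+o(1)}$. By the union bound and Chebyshev's inequality, the following events have probability tending to one.
\begin{itemize}
\item[(E1)] $\|\epsilon\|_\infty\le1.1\nu$.
\item[(E2)] Some isolated true feature has $\epsilon_j\in[-0.9\nu,-0.6\nu]$, and some isolated null feature has $\epsilon_j\ge0.9\nu$.
\item[(E3)] Some center in Block II has $\epsilon_c\ge0.9\nu$.
\item[(E4)] At least $k^{1-0.6\xi}$ centers in Block III have $\epsilon_c\ge\sqrt{\xi\ln k}$.
\end{itemize}
The proof of (a) and (b) is deterministic on these events. Suppose that stage $\ell$ separates.

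\paragraph{Isolated features.}
For these features, $|\hat\bw_j^{(i)}|=(|\by_j|-\psi(|\hat\bw_j^{(i-1)}|))_+$. By induction, $|\hat\bw_j^{(i)}|$ is a nondecreasing function of $|\by_j|$, the same for all isolated $j$. If $b\le1.5\nu$, the true feature in (E2) has $|\by_j|\le0.9\nu$, which contradicts separation. Hence $b>1.5\nu$ and $\|\epsilon\|_\infty\le0.75b$.

An isolated true feature now has $|\by_j|<2b$, so it would stay at zero if $\lambda\ge2b$. Hence $\lambda<2b$, and (\ref{eq:center}) holds at every stage. The estimate of this feature is less than $2b$ in magnitude, so separation gives
\begin{equation}
|\hat\bw_j^{(\ell)}|<2b\qquad\text{for every null feature }j. \label{eq:null}
\end{equation}

\paragraph{Block I.}
Let $t=\sqrt K\,\psi(6b)/60$. We claim that
\begin{equation}
t>\max(\tau,1.1\nu)\quad\Longrightarrow\quad \hat\bw_c^{(i)}\ge t\ \text{ for all }i\ge1. \label{eq:big}
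\end{equation}
The leaves never exceed $6b$ in magnitude, so $\alpha\sum_j\lambda_j\ge3t$ at every stage. For large $k$ we have $\alpha K\ge3$, and then $(\alpha K-1)\lambda\ge2t$. By (\ref{eq:center}), $\hat\bw_c^{(1)}\ge2t-1.1\nu\ge t$. If $\hat\bw_c^{(i)}\ge t>\tau$, then the next weight of $c$ is at most $\tau$, and $\hat\bw_c^{(i+1)}\ge3t-1.1\nu-\tau\ge t$. This proves (\ref{eq:big}).

Since $\max(\tau,1.1\nu)<2b$, (\ref{eq:null}) and (\ref{eq:big}) imply $t\le2b$. For large $k$ we have $\sqrt k\le2.1\sqrt K$, so $\sqrt k\,\psi(6b)\le400b$.

\paragraph{Block II.}
Suppose that stage $\ell$ is exact. Lemma~\ref{lem:trap} with $\bar z=0$, applied to the center in (E3), gives $\tau\ge0.45\nu$. By (\ref{eq:big}), $t\le\max(\tau,1.1\nu)\le2.5\tau$. Thus $\sqrt k\,\psi(6b)\le400\tau$, and (a) is proved.

\paragraph{Block III.}
Return to a stage that separates, and let $\lambda\ge2\nu$ and $b\le k^{1/2-\xi}$. Suppose for a contradiction that $\tau<\frac13\sqrt{\xi\ln k}$. At every stage $|z|\le\bar z:=\zeta\lambda$, and $\bar z\le1$ for large $k$. We bound the centers from below at all stages.
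\begin{itemize}
\item By Lemma~\ref{lem:trap}, the centers in (E4) have $\hat\bw_c\ge1$ when $k$ is large.
\item If $\epsilon_c\le-\bar z$, the first argument of $\soft$ in (\ref{eq:center}) always lies in $[-1.1\nu-1,\lambda]\subset[-\lambda,\lambda]$. By induction, this center keeps the weight $\lambda$ and stays at zero.
\item If $\epsilon_c>-\bar z$, that argument is at least $-2\bar z$, and so $\hat\bw_c\ge-2\bar z$.
\end{itemize}
We have $\zeta\ge2/\sqrt k$ and $\zeta^2M=1/400$. Therefore (\ref{eq:hub}) gives
\[
|\hat\bw_h^{(\ell)}|\ge\zeta k^{1-0.6\xi}-2\zeta^2M\lambda-|\epsilon_h|-\lambda\ge2k^{1/2-0.6\xi}-3b>2b
\]
for large $k$. This contradicts (\ref{eq:null}), and (b) is proved.

\paragraph{Small values of $\lambda$.}
For (c), append two blocks of null features, and then isolated null features with standard normal noise until the dimension is $p$. Each new block has a hub with $X_h=\be_h$, and $N$ further features with $X_i=\be_i+\zeta'\be_h$, where $\zeta'=1/(30\sqrt k)$. Since $\zeta'\sqrt{8k}\le0.1$, we still have $\|(X-I)\bw\|_2\le0.1\|\bw\|_2$ for all $8k$-sparse $\bw$. So RIP holds.

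The original coordinates are unaffected. Hence (a), (b) and (\ref{eq:null}) remain valid, with (E1)--(E4) referring to those coordinates. In a new block, the optimality conditions are
\[
\hat\bw_i=\soft(\epsilon_i+\zeta'\br_h,\lambda_i),\qquad
\hat\bw_h=\soft\Big(\epsilon_h-\zeta'\sum_i\hat\bw_i,\ \lambda_h\Big),\qquad|\br_h|\le\lambda .
\]
Both new hubs have standard normal noise, so we may assume $|\epsilon_h|\le\nu$.

In the first block, let $N=k^{11}$ and $\epsilon_i=3\nu(\beta_i-\pi)$, where the $\beta_i$ are independent Bernoulli variables with mean $\pi=k^{-9}$. The Kearns--Saul inequality (see \cite{BK13}) states that
\[
\mathbf E\,e^{s(\beta_i-\pi)}\le\exp\Big(\frac{(1-2\pi)s^2}{4\ln((1-\pi)/\pi)}\Big)\qquad(s\in\R).
\]
For $\pi\le1/e$ the exponent is at most $s^2/(4\ln(1/\pi))$, so Assumption~\ref{as:noise} holds. With probability tending to one, $\sum_i\beta_i\ge k^2/2$. Suppose that $k^{-8}\le\lambda<2\nu$ and that $k$ is large. Features with $\beta_i=0$ never enter, since $3\nu\pi+\zeta'\lambda\le\lambda$. Features with $\beta_i=1$ always have $\hat\bw_i\ge3\nu(1-\pi)-(1+\zeta')\lambda\ge1$. Thus $|\hat\bw_h|\ge k^{3/2}/60-3\nu>2k$ at every stage.

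In the second block, let $N=k^5$, with standard normal noise. Then $\zeta'\sum_i\epsilon_i$ has standard deviation $k^2/30$, so its magnitude exceeds $3k$ with probability tending to one. Suppose that $\lambda<k^{-8}$. Since $|\hat\bw_i-\epsilon_i|\le2\lambda$, we get $|\hat\bw_h|\ge3k-2\zeta'k^5\lambda-\nu-\lambda>2k$ at every stage.

When $b\le k$, both cases contradict (\ref{eq:null}). This proves (c).

\subsection{Proof of Theorem~\ref{thm:retune}}

Only Block I is used. For large $k$, with probability at least $0.45$, (E1) holds and $\epsilon_c\ge0.1$. Then $\epsilon_c\le b$, and $\by_j\in[4b,6b]$ at each leaf.

For any weights, Lemma~\ref{lem:star} gives $\hat\bw_c\ge0$, because $H(0)>0$. Also $\alpha\hat\bw_c\le6b$: otherwise all clipped terms would be nonpositive, which would force $\hat\bw_c\le\epsilon_c\le b$. Hence $|\hat\bw_j|\le|\by_j-\alpha\hat\bw_c|\le6b$ at each leaf.

Let $m$ be the smallest leaf weight at the current stage. We show by induction that
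\begin{equation}
\lambda_c\le(\alpha K/2)\,m \label{eq:inv}
\end{equation}
and that the stage is not exact. For large $k$ we have $\alpha K/2\ge\sqrt k/100\ge1$, so (\ref{eq:inv}) holds at stage $1$. Assume that it holds at stage $\ell$.

If $m>6b$, all leaves are estimated as zero, so the stage is not exact. The leaves then receive the largest weight $\psi_{\ell+1}(0)$, and (\ref{eq:inv}) holds at the next stage.

If $m\le6b$, each clipped term in $H(0.1)$ is at least $\min(3b,m)\ge m/2$. Thus $H(0.1)-\lambda_c\ge0.1$, which gives $\hat\bw_c\ge0.1$. Again the stage is not exact. The next weights satisfy $\lambda_c\le\psi_{\ell+1}(0.1)$ and $m\ge\psi_{\ell+1}(6b)$, so (\ref{eq:inv}) follows from the hypothesis.

\subsection{Proof of Theorem~\ref{thm:gauss}}

We use the primal-dual witness method of \cite{Wainwright09}: we run the procedure on $k+1$ columns, and then check that no other column enters. With one stated exception, the events below have probability tending to one as $k\to\infty$, provided $C$ is large enough.

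\paragraph{The support.}
Let $\mathbf x=X_1/\|X_1\|_2$. For $j\ge2$, write $X_j=s_j\mathbf x+G_j$ with $G_j\perp\mathbf x$. Given $X_1$, the variables $s_j\sim N(0,1/n)$ and $G_j\sim N(0,(I-\mathbf x\mathbf x^\top)/n)$ are all independent. Put $\alpha=\frac12\sqrt{\ln p/n}$. Then $\max_j|s_j|\le4\alpha$, and $p^{7/8-o(1)}\ge k$ indices have $s_j\in[\alpha,2\alpha]$. Let $\bar F$ consist of the first $k$ of them (and be arbitrary if there are fewer). Put $T=\bar F\cup\{1\}$, $\bs=(s_j)_{j\in\bar F}$ and $W=G_{\bar F}^\top G_{\bar F}$.

The singular values of an $(n-1)\times k$ standard Gaussian matrix lie in $\sqrt{n-1}\pm2\sqrt k$ with probability at least $1-2e^{-k/2}$ \cite{DS01}. Hence $W$ and $W^{-1}$ are within $O(\sqrt{k/n})$ of $I$ in operator norm. Since $\|\bs\|_2^2\le1/C$ and $\|X_1\|_2\to1$, we have $\|X_T^\top X_T-I\|\le0.01$.

Write $X_1=X_{\bar F}\bd+\bv$, with $\bv$ orthogonal to the columns in $\bar F$. Then $\|\bv\|_2^2\in[0.99,1.01]$, and
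\[
\bd=\|X_1\|_2(\bs\bs^\top+W)^{-1}\bs=\frac{\|X_1\|_2\,W^{-1}\bs}{1+\bs^\top W^{-1}\bs}.
\]
The component of $W^{-1}\bs$ along $\bs$ is $(1+O(\sqrt{k/n}))\bs$. Its orthogonal component has norm $O(\alpha k/\sqrt n)$, and by rotation invariance of $W$ it has a uniformly distributed direction in $\bs^\perp$. The entries of that component are therefore $O(\alpha\sqrt{k\ln k/n})=O(\alpha/\sqrt C)$. We conclude that $\bd_j\in[\alpha/2,3\alpha]$ for every $j\in\bar F$.

\paragraph{The restricted procedure.}
The least squares solution $\bw^\circ$ on $T$ satisfies $\|\bw^\circ-\bar\bw\|_\infty\le3\sqrt{\ln p}\le b/2$. We also assume that $\bv^\top\epsilon\ge0.1\|\bv\|_2^2$. This is the exceptional event, and its probability given $X$ is at least $0.459$.

Run the procedure on the columns in $T$. At a given stage, let $\br$ be the residual and $\Lambda=\sum_{j\in\bar F}\lambda_j$. We show by induction that $\lambda_1\le\alpha\Lambda/4$ and $\hat\bw_1\ge0.1$. The first inequality holds at stage $1$, because $\alpha k=\kappa/2\ge4$. Assume that it holds at the current stage. We have $\hat\bw-\bw^\circ=-(X_T^\top X_T)^{-1}X_T^\top\br$ and $|X_j^\top\br|\le\lambda_j\le\lambda$ on $T$, so
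\[
\|\hat\bw-\bw^\circ\|_2^2\le2\lambda(\lambda_1+\Lambda)\le4\lambda\Lambda .
\]
Hence at most $16\lambda\Lambda/b^2\le k/2$ true features have $\hat\bw_j\notin(0,2b]$. The other true features have $X_j^\top\br=\lambda_j$. It follows that
\[
\bd^\top X_{\bar F}^\top\br\ge\frac{\alpha\Lambda}{2}-6\alpha\lambda\cdot\frac{16\lambda\Lambda}{b^2}\ge\frac{\alpha\Lambda}{4}\ge\lambda_1 .
\]
On the other hand,
\[
\lambda_1\ge X_1^\top\br=\bd^\top X_{\bar F}^\top\br+\bv^\top\epsilon-\|\bv\|_2^2\,\hat\bw_1 .
\]
Thus $\hat\bw_1\ge0.1$. At the next stage $\Lambda\ge(k/2)\psi(2b)$, so $\lambda_1\le\psi(0.1)\le(\kappa/16)\psi(2b)\le\alpha\Lambda/4$. This completes the induction.

\paragraph{The other columns.}
Splitting $\br$ along the span of $X_T$ and its complement gives $\|\br\|_2\le\|\epsilon\|_2+2\lambda\sqrt k\le2\sqrt n+2\lambda\sqrt k$. Also $|\mathbf x^\top\br|\le2\lambda$. The restricted residuals are determined by $X_1$, $(s_j)$, $G_{\bar F}$ and $\epsilon$. Given these, $G_j^\top\br$ is centered normal with variance at most $\|\br\|_2^2/n$ for each $j\notin T$. A union bound over $j\notin T$ and the first $p$ stages gives
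\[
|X_j^\top\br|\le8\alpha\lambda+3\sqrt{\ln p/n}\,\big(2\sqrt n+2\lambda\sqrt k\big)<\lambda .
\]
By induction on the stage, the restricted solution satisfies the optimality conditions of the full problem, strictly outside $T$. Since $X_T$ has full column rank, it is the unique solution. So the null feature $1$ is selected at each of the first $p$ stages.

\subsection{Proof of Corollary~\ref{cor}}

Take $\eta=1/2$ and $u_0=1000\nu_p$, so that $u_0\asymp\nu\asymp\sqrt{\ln p}$. Note that $\psi(u_0)\ge u_0$ implies $\tau\ge u_0$.

For the lower bounds, success with probability $1/2$ on the instance of Theorem~\ref{thm:lower}(c) forces the conclusions of that theorem when $k$ is large. Thus $\tau\gtrsim\nu$ in the case of exactness. The same holds for separation unless $b>k^{1/2-\xi}$. For small enough $\xi$, such a $b$ already exceeds the separation bounds claimed in (a) and (b). We also use $\psi(\tau/2)\ge\tau/2$ and $\tau\le\lambda<2b$.

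(a) In this family $u^\gamma\psi(u)$ is nondecreasing, so
\[
\psi(6b)\ge\frac\tau2\Big(\frac{\tau}{12b}\Big)^\gamma .
\]
Hence $\sqrt k\,\psi(6b)\le400\tau$ gives $b\gtrsim\tau k^{1/(2\gamma)}$, and $\sqrt k\,\psi(6b)\le400b$ gives $b\gtrsim\tau k^{1/(2+2\gamma)}$. Conversely, take $\theta=u_0$ and $\lambda=2^\gamma u_0$. Then $\psi(u_0)=u_0$ and $\psi(b/2)\le u_0(4u_0/b)^\gamma$, and Theorem~\ref{thm:upper} gives both matching bounds.

(b) Let $x=b/\tau>1/2$. Convexity of $\ln\psi$ at the points $0<\tau/2<6b$ gives
\[
\psi(6b)\ge\lambda\big(\psi(\tau/2)/\lambda\big)^{12x}\ge\tau(4x)^{-12x}.
\]
Separation therefore requires $\sqrt k\le400x(4x)^{12x}$, so $x\gtrsim\ln k/\ln\ln k$. Conversely, let $x=\ln k/\ln\ln k$, $\psi(u)=u_0x^{1-u/u_0}$ and $b=1000xu_0$. Then $\lambda=b/1000$ and $\psi(u_0)=u_0$. For large $k$, $\sqrt k\,\psi(b/2)=\sqrt k\,u_0x^{1-500x}\le u_0/1000$. So Theorem~\ref{thm:upper}(a) applies.

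(c) For $L_1$ we have $\psi\equiv\lambda=\tau$, and the conclusions of Theorem~\ref{thm:lower}(a) are contradictory for large $k$. Separation with $b\le k$ requires $\lambda\ge2\nu$ and $b\ge\sqrt k\lambda/400$. Theorem~\ref{thm:upper}(b) with $\lambda=u_0$ attains this order. Each family in the last row has a member with $\psi(u_0)\ge u_0$ and $\lambda=O(u_0)$ that vanishes beyond $O(u_0)$. Theorem~\ref{thm:upper}(a) applies to it with $b=O(u_0)$, and $b>1.5\nu$ is necessary by Theorem~\ref{thm:lower}(b).

\section{Discussion}

We have characterized, up to constants, the regularizers for which multi-stage convex relaxation recovers the support under RIP. To be unbiased, the derivative of the regularizer must stay at the noise level over an interval of that length, and then fall by a factor of order $\sqrt k$ within a constant multiple of it. The flat tail assumed in \cite{Zhang11} is therefore close to necessary. The characterization does not distinguish capped-$L_1$ from MC+ or SCAD, so any benefit of their smoothness does not affect the order of the required signal strength.

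The results have some limits. The bounds match when $\ln p\asymp\ln k$, and they concern the worst target for a given design, not a typical one. Theorem~\ref{thm:lower}(c), which is needed only for thresholded output with $\lambda$ below the noise level, uses skewed sub-Gaussian noise; all the other lower bounds use Gaussian noise. Finally, Theorems~\ref{thm:retune} and~\ref{thm:gauss} concern exact recovery. We do not know whether the last column of Table~\ref{tab} remains valid for Gaussian designs, or when the parameters change from stage to stage.

\end{document}
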